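# A Sharp Threshold for the Transferability of Graph Convolutional Networks with Singular Edge Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted point cloud $\mu$ in a metric space becomes a graph once its points are joined by edges of weight $\mu_x\mu_y\,k(d(x,y))$. The Coulomb graph of a molecule is the case $k(r)=1/r$. This work determines for which singular kernels of power-like growth graph convolutional networks produce nearby outputs on *all* pairs of nearby clouds. On Lipschitz inputs, the outputs are uniformly continuous in the Wasserstein distance if and only if $\int_0^1r^2k(r)\,dr<\infty$. For $k(r)=r^{-s}$ this means $s<3$, and the continuity is then of Hölder type. The bound holds at every node. It does not depend on the number of points, their masses, their spacing or the ambient dimension. The proof rests on a regularity theorem for nonlocal Laplacians that holds for arbitrary masses on arbitrary metric spaces. Consequences include coarse-graining guarantees without separation of scales and dimension-free subsampling rates. For Coulomb weights, graph-level outputs of smooth resolvent networks are shown to be Lipschitz in the cloud.

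## 1 Introduction

A graph convolutional network (GCN) is **transferable** if it responds similarly to different graphs that describe the same object. Most guarantees assume that the graphs discretize a common space (Levie et al., 2021), approximate a common graphon (Ruiz et al., 2020; Maskey et al., 2023) or come from a common random model (Keriven et al., 2020). Levin et al. (2025) identify transferability with continuity across input sizes, using the Wasserstein distance for point clouds.

Koke (2023) removed the need for a limit object by bounding the transfer error in terms of a distance between resolvents. He proved that this distance vanishes when a strongly connected sub-graph collapses, and illustrated the result by moving two atoms of a molecule together, with Coulomb weights $Z_iZ_j/\|x_i-x_j\|$. The collapse theorem has since been extended to directed graphs (Koke, 2026). Koke et al. (2026) bound the transfer error of networks with Laplace-transform filters by a distance between heat kernels.

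These results leave open whether geometric closeness alone is enough. The collapse theorems concern prescribed clusters whose internal weights diverge, with constants that depend on the graph. The estimates for bounded Lipschitz kernels, in the tradition of Dobrushin (1979), are uniform over clouds but exclude the singularity that makes clusters collapse. A general cloud has no distinguished clusters, and a tiny displacement can change its Laplacian by an arbitrarily large amount.

We answer this question for undirected graphs with kernel weights. Geometric closeness suffices precisely when
$$\int_0^1r^2k(r)\,dr<\infty. \tag{1}$$
The obstruction is a wire. Spread a small mass $m$ over $n$ equally spaced points of a unit segment, and let $k(r)=r^{-s}$. Neighbours are joined by edges of weight about $m^2n^{s-2}$, and $n$ such edges in series have conductance $m^2n^{s-3}$. For $s>3$, an arbitrarily light wire can therefore short-circuit the graph. The main work is to show that, under (1), no configuration in any metric space causes instability.

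Section 2 fixes the setting. Section 3 shows that filters preserve the regularity of signals, and Section 4 that the singularity may be softened. Section 5 contains the main theorem and its applications. Section 6 treats graph-level features. All proofs are in the appendices.

## 2 GCNs on Weighted Point Clouds

**Clouds:** Unless stated otherwise, $(X,d)$ is a metric space of diameter at most one. A *cloud* is a finitely supported probability measure $\mu=\sum_x\mu_x\delta_x$ on $X$. The Wasserstein distance $W_1(\mu,\nu)$ is the minimum of $\int d\,d\pi$ over couplings $\pi$ of $\mu$ and $\nu$. It satisfies $|\int\varphi\,d(\mu-\nu)|\le\operatorname{Lip}(\varphi)W_1(\mu,\nu)$.

**Kernels:** We consider kernels whose decay lies between that of two powers.

**Definition 2.1.** A $C^1$ function $k:(0,\infty)\to(0,\infty)$ with $k(1)=1$ is *admissible* if there are $0<a\le1\le b<\infty$ with
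$$a\le-\frac{rk'(r)}{k(r)}\le b\qquad(r>0).$$
We write $I(r):=\int_0^r\ell^2k(\ell)\,d\ell$.

Only the values on $(0,1]$ enter the graphs, and beyond $1$ a kernel may be continued by a power. Up to normalization, examples are $r^{-s}$ with $s>0$, the screened Coulomb kernel $e^{-r}/r$, and $r^{-3}\log^{-p}(e^p/r)$ with $p>0$. The last one satisfies (1) exactly when $p>1$.

**Characteristic Operators:** The graph of $\mu$ has node weights $\mu_x$ and edge weights $\mu_x\mu_yk(d(x,y))$. Its Laplacian is
$$\Delta_\mu f(x)=\sum_{y\ne x}\mu_y\,k(d(x,y))\,\big(f(x)-f(y)\big). \tag{2}$$
It is self-adjoint and non-negative on $\ell^2(\mu)$. We use (2) for every $x\in X$, treating points outside the support as nodes of mass zero. They do not affect the graph, and they let us compare outputs of different clouds pointwise. We have $e^{-t\Delta_\mu}f(x)=\mathbb E_xf(Z_t)$, where the Markov chain $Z$ jumps from $x$ to $y$ at rate $\mu_yk(d(x,y))$.

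**Filters:** Following Koke et al. (2026), a *Laplace-transform filter* is a function $g(z)=\int_{[0,\infty)}e^{-tz}\,dm(t)$ with $m$ a finite signed measure. We denote the total variation of $m$ by $\|g\|$. Constants, heat kernels and polynomials in the resolvent $(1+z)^{-1}$ are of this form. The operator $g(\Delta_\mu)=\int e^{-t\Delta_\mu}dm(t)$ has norm at most $\|g\|$, both on $\ell^2(\mu)$ and for the supremum norm on $X$. Filters are of this type except in Corollary 5.2.

**Graph Convolutional Networks:** An $N$-layer GCN with $L_n$-Lipschitz non-linearities $\rho_n:\mathbb R\to\mathbb R$ computes
$$f^n_i=\rho_n\Big(\sum_jg^n_{ij}(\Delta_\mu)f^{n-1}_j\Big),\qquad f^0=f,\qquad\Phi_\mu f:=f^N.$$
We set $B:=\max_{n,i}L_n\sum_j\|g^n_{ij}\|$. Norms and semi-norms of multi-channel signals are maxima over channels.

The normalizations cost no generality. A different common total mass rescales time, which leaves $\|g\|$ unchanged. A different diameter replaces $k$ by a rescaled kernel with the same $a$ and $b$.

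**Moduli:** A *modulus* is a non-decreasing function $\eta\geq0$ with $\eta(\delta)\to0$ as $\delta\to0$. It is of *power type* if $\eta(\delta)\le C\delta^\theta$ on $[0,1]$ for some $C,\theta>0$.

## 3 Stability of Signal Regularity

For an increasing function $\omega$, put $[f]_\omega:=\sup_{x\ne y}|f(x)-f(y)|/\omega(d(x,y))$.

**Theorem 3.1.** *Let $k$ be admissible and satisfy (1). There is $\alpha\in(0,\frac16]$, depending only on $b$, such that $\omega(r):=(I(r)/I(1))^\alpha$ has the following property. For every metric space, of any diameter, and every finitely supported measure $\mu\ge0$, of any mass,*
$$[e^{-t\Delta_\mu}f]_\omega\le4\,[f]_\omega\qquad(t\ge0).$$

We fix this $\omega$ from now on. Since $\omega(r)\ge\min(r,1)$, we have $[f]_\omega\le\operatorname{Lip}(f)$ on spaces of diameter at most one. For $k(r)=r^{-s}$, the semi-norm $[\cdot]_\omega$ is the Hölder semi-norm of exponent $\alpha(3-s)$.

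The established Hölder theory for nonlocal operators works with Lebesgue measure (Bass & Levin, 2002; Dyda & Kassmann, 2020) or with a doubling measure (Chen et al., 2020; Schleef, 2026). It allows much rougher kernels than ours. Theorem 3.1 instead assumes nothing about the measure or the space.

The proof is in Appendices A and B. As in Bass & Levin (2002), regularity is derived from exit times. Moduli built from an integral of the kernel appear in Kassmann & Mimica (2017). Our exit time estimate adapts the entropy argument of Nash (1958). The new observation is that, for product weights, this argument leads to the energy of *another cloud on the same points*. That energy is controlled by a cut-off function which varies only where the mass is not concentrated.

## 4 Stability to Edge Softening

For $r\in[0,1]$, let $\Delta^r_\mu$ be the operator (2) with $k(d(x,y))$ replaced by $k(d(x,y)+r)$. For $r>0$, the norm of $\Delta_\mu-\Delta^r_\mu$ is unbounded over clouds, so bounds in terms of operator differences (Koke, 2023, Section 4) give no uniform estimate. Filtered signals are nevertheless close.

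**Theorem 4.1.** *Let $k$ be admissible and satisfy (1). There is a modulus $\eta$, depending only on $k$, such that for all $X$, $\mu$, $g$ and $f$,*
$$\|g(\Delta_\mu)f-g(\Delta^r_\mu)f\|_\infty\le\|g\|\,[f]_\omega\,\eta(r).$$
*For $k(r)=r^{-s}$ with $s<3$, the modulus is of power type.*

Appendix C proves this by a hole-filling argument in the sense of Widman (1971). The energy lost by softening is bounded by its own derivative in $r$, and must therefore decay.

## 5 Stability to Structural Perturbations: Transferability

### 5.1 General Theory

Our main result allows nodes to be moved, merged, split, created and deleted, with the cost measured by $W_1$ alone.

**Theorem 5.1.** *Let $k$ be admissible.*

*(a) If $\int_0^1r^2k(r)\,dr<\infty$, there is a modulus $\eta$, depending only on $k$, such that*
$$\sup_{x\in X}|\Phi_\mu f(x)-\Phi_\nu f(x)|\le(4B)^N\operatorname{Lip}(f)\;\eta\big(W_1(\mu,\nu)\big)$$
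*for every metric space $X$ of diameter at most one, all clouds $\mu,\nu$ on $X$, every GCN and every input $f$. For $k(r)=r^{-s}$ with $0<s<3$, one may take $\eta(\delta)=C\delta^\theta$, where $C,\theta>0$ depend only on $s$.*

*(b) If $\int_0^1r^2k(r)\,dr=\infty$, continuity fails already for $X=[0,1]$, the input $f(x)=x-\frac12$ and the single filter $g(z)=(1+z)^{-1}$. There are clouds $\mu,\nu_1,\nu_2,\dots$, each giving mass at least $\frac14$ to the node $1$, such that*
$$W_1(\mu,\nu_j)\to0,\qquad g(\Delta_\mu)f(1)=\tfrac14,\qquad g(\Delta_{\nu_j})f(1)\to0.$$

The two parts are proved in Appendices D and E. In mean square, part (a) extends to all continuous filters that are regular at infinity in the sense of Koke (2023).

**Corollary 5.2.** *Assume (1), and let the filters of $\Phi$ be real, continuous on $[0,\infty)$ and convergent at infinity. There is a modulus $\eta_\Phi$, depending only on $k$, $\Phi$, $\|f\|_\infty$ and $\operatorname{Lip}(f)$, such that every coupling $\pi$ of two clouds $\mu,\nu$ satisfies*
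$$\int|\Phi_\mu f(x)-\Phi_\nu f(y)|^2\,d\pi(x,y)\le\eta_\Phi\Big(\int d\,d\pi\Big).$$

**Remark 5.3.** Some regularity of the input is necessary. Take $n\geq2$ pairs of points, with all masses equal. Let partners have distance $\ell$, where $k(\ell)=n$, and let all other distances be $1$. The signal equal to $+1$ and $-1$ on each pair is an eigenvector of $\Delta_\mu$ with eigenvalue $2-1/n$. Merging the pairs moves mass by at most $\ell$, which tends to $0$ as $n\to\infty$, and averages this signal to zero. Yet $(1+\Delta_\mu)^{-1}$ retains a third of it. So the resolvents of nearby clouds need not be close in operator norm, and Theorem 5.1 cannot be obtained by verifying the hypothesis of Koke (2023, Theorem 5.4).

### 5.2 Exemplary Applications

Throughout this subsection we assume (1).

**Collapsing Clusters:** Partition a cloud into clusters of diameter at most $\varepsilon$, and move the mass of each cluster to one of its points. The output then changes by at most $(4B)^N\operatorname{Lip}(f)\eta(\varepsilon)$ at every node. There may be any number of clusters, with any masses, and edges within clusters need not be stronger than edges between them. For Coulomb graphs, this gives a polynomial rate that is uniform over all molecules of a given diameter.

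**Recovering Limit Objects:** If $X$ is separable, clouds are $W_1$-dense among Borel probability measures. Hence $\mu\mapsto\Phi_\mu f$ has a unique continuous extension to all such measures, including singular ones. All $W_1$-convergent discretizations of a measure give the same limiting output.

**Subsampling:** The Wasserstein distance between a cloud and a sample from it deteriorates with the dimension. The following bound, proved in Appendix F, does not.

**Theorem 5.4.** *There is a modulus $\eta$, depending only on $k$, with the following property. If $\hat\mu$ is the empirical measure of $n$ independent samples from a cloud $\mu$, then every output channel $i$ satisfies*
$$\mathbb E\,\big\|(\Phi_{\hat\mu}f-\Phi_\mu f)_i\big\|_{\ell^2(\hat\mu)}\le(4B)^N\operatorname{Lip}(f)\,\eta(1/n).$$
*For $k(r)=r^{-s}$ with $s<3$, the modulus is of power type.*

## 6 Graph Level Stability

Define graph-level features by $\Psi(\mu):=\int\Phi_\mu f\,d\mu$. Under (1), they are uniformly continuous in $W_1$ by Corollary 5.2. For singularities up to that of the Coulomb kernel, we obtain the best possible exponent.

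**Theorem 6.1.** *Let $k(r)=r^{-s}$ with $0<s\le1$.*

*(a) For every cloud and every $t\ge0$, we have $\operatorname{Lip}(e^{-t\Delta_\mu}f)\le\operatorname{Lip}(f)$.*

*(b) Suppose that the filters are polynomials in $(1+z)^{-1}$ and that the non-linearities have bounded Lipschitz derivatives. Then*
$$|\Psi(\mu)-\Psi(\nu)|\le K\,W_1(\mu,\nu),$$
*where $K$ depends only on the network, $\|f\|_\infty$ and $\operatorname{Lip}(f)$.*

Part (a) says that every Coulomb graph has non-negative curvature in the sense of Ollivier (2009). Appendix G contains the proof.

## 7 Discussion

For admissible kernels, the single condition (1) decides whether GCNs transfer between all nearby clouds. The threshold is the same on the line as in arbitrary metric spaces, and Coulomb weights lie well inside the stable range.

The exponents $\alpha$ and $\theta$ produced by the proofs are small, and we have not determined their optimal values. The proofs use the symmetry of the edge weights, so directed kernels are not covered.

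## A Exit Times for Arbitrary Masses

**Conventions:** Our operators restrict to any finite set containing the supports of the measures involved, so we may assume that $X$ is finite. Balls $B(x,r)$ are open. Except in Appendix E, we assume (1). Constants $C,c>0$ depend only on $a$ and $b$. In Appendices A and B they depend only on $b$, and there the diameter of $X$ and the mass of $\mu\ne0$ are arbitrary.

Set
$$\Lambda(r):=\frac{3I(r)}{r^3k(r)},\qquad q_r(x):=\sum_z\mu_z\,k(d(x,z)+r),$$
where the sum includes $z=x$. As $k$ decreases, $\Lambda\ge1$. For $k(r)=r^{-s}$, the function $\Lambda$ is the constant $3/(3-s)$. For $\lambda\ge1$, Definition 2.1 gives
$$k(r)\le\lambda^bk(\lambda r),\qquad I(\lambda r)\le\lambda^3I(r),\qquad I(\lambda r)\le\Big(1+\frac{\lambda^3}{\Lambda(r)}\Big)I(r). \tag{3}$$
In particular, $I(r)\ge r^3I(1)$ for $r\le1$, and $\omega(r)/r$ is non-increasing. With $\lambda=1+d(x,y)/r$, the triangle inequality gives
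$$d(x,z)+r\le\lambda\,(d(y,z)+r),\qquad\text{and hence}\qquad q_r(y)\le\lambda^bq_r(x). \tag{4}$$

**Lemma A.1.** *Let $\nu\ge0$ have mass $2$, and let $x\in X$ and $r>0$. There is $\psi:X\to[0,1]$ with $\psi(x)=0$ and $\psi=1$ outside $B(x,r)$ such that*
$$\frac12\sum_{y\ne z}\nu_y\nu_z\,k(d(y,z))\,(\psi(y)-\psi(z))^2\le C\,\frac{I(r)}{r^3}.$$

*Proof.* Let $h=d(x,\cdot)$, and let $\bar\nu$ be the image of $\nu$ under $h$. Define
$$A:=\{\xi\in[0,r]:\ \bar\nu([\xi-\ell,\xi+\ell])\le16\ell/r\ \text{ for all }\ell>0\}.$$
The Hardy–Littlewood inequality on the line states that the set where $\sup_\ell\bar\nu([\xi-\ell,\xi+\ell])/(2\ell)>\lambda$ has length at most $2\bar\nu(\mathbb R)/\lambda$. Taking $\lambda=8/r$ gives $|A|\ge r/2$.

Put $\psi(y):=|A\cap[0,h(y)]|/|A|$. For a pair with $\ell:=h(z)-h(y)>0$, we have $k(d(y,z))\le k(\ell)$ and
$$(\psi(z)-\psi(y))^2\le|A|^{-2}\min(\ell,r)\,\big|A\cap[h(y),h(z)]\big|.$$
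The energy is therefore at most $|A|^{-2}\int_AS(\xi)\,d\xi$, where $S(\xi)$ is the sum of $\nu_y\nu_z\min(\ell,r)k(\ell)$ over those pairs with $h(y)\le\xi\le h(z)$.

Fix $\xi\in A$ and let $r_j=2^{-j}r$. Pairs with $\ell>r$ contribute at most $4rk(r)$. Pairs with $r_{j+1}<\ell\le r_j$ have both $h$-values in $[\xi-r_j,\xi+r_j]$, so their total weight $\sum\nu_y\nu_z$ is at most $(16r_j/r)^2$. Hence
$$S(\xi)\le4rk(r)+\frac{256}{r^2}\sum_{j\ge0}r_j^3k(r_{j+1})\le C\,\frac{I(r)}{r^2},$$
because $r_j^3k(r_{j+1})\le C\int_{r_{j+2}}^{r_{j+1}}\ell^2k(\ell)\,d\ell$. The claim follows from $|A|\ge r/2$. ∎

**Lemma A.2.** *Let $K$ be symmetric with $0\le K(y,z)\le k(d(y,z))$. Let $Z$ jump from $y$ to $z\neq y$ at rate $\mu_zK(y,z)$, and let $\tau_r$ be its exit time from $B(Z_0,r)$. If $T$ is an independent exponential time of mean $t$, then*
$$\mathbb P_x\big(d(x,Z_T)\ge r\big)\le C\big(t\,\mu(X)\,I(r)/r^3\big)^{1/2}. \tag{5}$$
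*Moreover, there is $c_0>0$ such that*
$$\mathbb P_x\Big(\tau_r\le\frac{c_0}{\Lambda(r)q_r(x)}\Big)\le\frac14. \tag{6}$$

*Proof.* For (5), continuity in the rates and rescaling of time let us assume that all masses are positive and that $\mu(X)=1$. Let $L$ be the Laplacian with kernel $K$. By self-adjointness, $Z_T$ has law $p\mu$, where $p\ge0$ solves
$$p+tLp=\mathbf 1_x/\mu_x.$$
Pair this equation with $1/(1+p)$ in $\ell^2(\mu)$. This gives
$$\frac t2\sum_{y\ne z}\mu_y\mu_zK(y,z)\frac{(p(y)-p(z))^2}{(1+p(y))(1+p(z))}=\sum_y\frac{\mu_yp(y)}{1+p(y)}-\frac1{1+p(x)}\le1.$$
The measure $\nu:=(1+p)\mu$ has mass $2$. Take its cut-off function $\psi$ from Lemma A.1, and pair the equation with $\psi$. Since $\psi(x)=0$, the Cauchy–Schwarz inequality and the last display yield
$$\sum_y\mu_yp(y)\psi(y)=-t\langle\psi,Lp\rangle\le t^{1/2}\Big(\frac12\sum_{y\ne z}\nu_y\nu_zK(y,z)(\psi(y)-\psi(z))^2\Big)^{1/2}.$$
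The left side is at least $\mathbb P_x(d(x,Z_T)\ge r)$, so Lemma A.1 proves (5).

If $\tau_r\le T$, then $Z_T$ is at distance at least $r/2$ from $x$ or from $Z_{\tau_r}$. Apply (5) with radius $r/2$ to both events, using the strong Markov property and the memorylessness of $T$ for the second. This gives
$$\mathbb P_x(\tau_r\le t)\le e\,\mathbb P_x(\tau_r\le T)\le C\big(t\,\mu(X)\,I(r)/r^3\big)^{1/2}. \tag{7}$$

We now localize. While $Z$ is in $B(x,r)$, it jumps to the complement of $B(x,2r)$ at a rate of at most
$$\sum_{d(x,z)\ge2r}\mu_zk(d(x,z)-r)\le3^bq_r(x).$$
Until such a jump, it agrees with the chain on the space $B(x,2r)$. The mass of that space is at most $q_r(x)/k(3r)\le3^bq_r(x)/k(r)$. Applying (7) there, we find
$$\mathbb P_x(\tau_r\le t)\le3^btq_r(x)+C\big(t\Lambda(r)q_r(x)\big)^{1/2}.$$
Since $\Lambda\ge1$, this implies (6). ∎

## B Proof of Theorem 3.1

**The coupling:** We couple two copies $Y,Y'$ of the chain. Suppose that $Y\ne Y'$. For each $z$, let $\ell_-\le\ell_+$ be the distances from $z$ to the two particles.

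- At rate $\mu_zk(\ell_+)$, both particles are placed at $z$. We call this a *joint* jump.
- If $\ell_->0$, the nearer particle moves alone to $z$ at rate $\mu_z(k(\ell_-)-k(\ell_+))$.

After a joint jump, the particles move together. Each particle has the correct jump rates.

**One stage:** Start from $(x,y)$ with $r:=d(x,y)>0$. Let $\sigma$ be the first time at which a joint jump occurs, $Y$ leaves $B(x,r)$, or $Y'$ leaves $B(y,r)$. Let $p$ be the probability that the stage ends with a joint jump. Before $\sigma$, both particles lie in $B(x,2r)$ and their distance is less than $3r$.

Before $\sigma$, the total rate of joint jumps is at least $\sum_z\mu_zk(d(x,z)+2r)\ge2^{-b}q_r(x)$. Thus $\sigma$ is finite and
$$p\ge2^{-b}q_r(x)\,\mathbb E\sigma.$$
Put $t_0=2^{-b}c_0/(\Lambda(r)q_r(x))$. By (4) and (6), each particle leaves its ball by time $t_0$ with probability at most $\frac14$. So $\mathbb P(\sigma\le t_0)\le\frac12+p$. Either $p\ge\frac14$ or $\mathbb E\sigma\ge t_0/4$, and in both cases
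$$p\ge c/\Lambda(r). \tag{8}$$

Let $w=I^\beta$ with $0<\beta\le\frac13$. Suppose the stage ends with a single particle jumping to $z$, and write $D=d(x,z)$. The new distance is at most $D+2r$. By (3) and Bernoulli's inequality,
$$\frac{w(D+2r)}{w(r)}\le\begin{cases}1+216\beta/\Lambda(r)&\text{if }D<4r,\\[2pt](2D/r)^{3\beta}\le1+6\beta D/r&\text{if }D\ge4r.\end{cases}$$

If $D\ge4r$, then $\ell_+/\ell_-\le1+8r/D$ throughout the stage. By (3), the rate of single jumps to $z$ is then at most $Cr/D$ times the rate of joint jumps to $z$. Either kind of jump ends the stage, so its probability is the expected integral of its rate over $[0,\sigma)$. The two probabilities therefore obey the same comparison. Summing over $z$ and using $w(0)=0$, we obtain
$$\frac{\mathbb E\,w(d(Y_\sigma,Y'_\sigma))}{w(r)}\le1-p+\frac{216\beta}{\Lambda(r)}+C\beta p.$$
By (8), the right side is at most $1$ for a sufficiently small $\beta=\beta(b)$. Fix such a $\beta$ and let $\alpha=\beta/2$.

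**Iteration:** Let $r_0=r,r_1,r_2,\dots$ be the distances at the beginnings of successive stages, with $r_n=0$ once the particles have met. The stages do not accumulate, since the state space is finite. We have shown that $\omega(r_n)^2$ is a non-negative supermartingale. The maximal inequality gives $\mathbb P(\sup_n\omega(r_n)\ge\lambda\omega(r))\le\lambda^{-2}$, and so $\mathbb E\sup_n\omega(r_n)\le2\omega(r)$.

During stage $n$, the distance is at most $3r_n$, and $\omega(3r_n)\le\sqrt3\,\omega(r_n)$ by (3). Hence
$$|e^{-t\Delta_\mu}f(x)-e^{-t\Delta_\mu}f(y)|\le[f]_\omega\,\mathbb E\,\omega(d(Y_t,Y'_t))\le2\sqrt3\,[f]_\omega\,\omega(r).\qquad∎$$

We record another consequence of the coupling. The operator $\Delta^r_\mu$ is the Laplacian (2) for the metric $d(x,y)+r\mathbf 1_{x\ne y}$. If $\mu$ is a cloud, $\operatorname{diam}X\le1$ and $r\le1$, joint jumps occur at rate at least $k(2)\ge2^{-b}$. Writing $\operatorname{osc}=\max-\min$, we get
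$$\operatorname{osc}(e^{-t\Delta^r_\mu}f)\le e^{-2^{-b}t}\operatorname{osc}(f). \tag{9}$$

## C Proof of Theorem 4.1

From now on, $\operatorname{diam}X\le1$. We first treat resolvents.

**Lemma C.1.** *There is a modulus $\varepsilon$, depending only on $k$, such that for all clouds $\mu$ and all $t,r\in(0,1]$,*
$$\|(1+t\Delta_\mu)^{-1}f-(1+t\Delta^r_\mu)^{-1}f\|_\infty\le\varepsilon(r)\operatorname{Lip}(f).$$
*It is of power type for $k(r)=r^{-s}$ with $s<3$.*

*Proof.* Let $\operatorname{Lip}(f)\le1$. We absorb $t$ into $\mu$, which then has mass $t\le1$. Write $u_r=(1+\Delta^r_\mu)^{-1}f$ and $k_r(x,y)=k(d(x,y)+r)$. For $r>0$ and all $x\in X$,
$$(1+q_r(x))\,u_r(x)=f(x)+\sum_z\mu_zk_r(x,z)u_r(z).$$
Comparing this equation at $x$ and at $y$ gives
$$(1+q_r(y))\big(u_r(y)-u_r(x)\big)=f(y)-f(x)+\sum_z\mu_z\big(k_r(y,z)-k_r(x,z)\big)\big(u_r(z)-u_r(x)\big). \tag{10}$$
In Steps 1–5, functions live on the support of $\mu$, and norms and inner products are those of $\ell^2(\mu)$.

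**Step 1: The energy deficit.** Let $E_r$, $H_r$ and $N_r$ be the forms $\frac12\sum_{x\ne y}\mu_x\mu_yK(x,y)(v(x)-v(y))^2$ with the respective kernels
$$K=k(d+r),\qquad K=\frac r{d+r}\,k(d+r),\qquad K=k(d)\mathbf 1_{d<r}.$$
The function $u_r$ minimizes $F_r(v):=\|v-f\|^2+E_r(v)$, and
$$F_r(v)=F_r(u_r)+\|v-u_r\|^2+E_r(v-u_r). \tag{11}$$
Define $D(r):=F_0(u_0)-F_r(u_r)$. Since $F_0\ge F_r$, identity (11) gives the first of the bounds
$$\|u_0-u_r\|^2\le D(r)\le t. \tag{12}$$
The second follows by comparing $u_0$ with a constant in the range of $f$.

For $r>0$, the minimizer $u_r$ is a $C^1$ function of $r$. By minimality, only the explicit dependence of $F_r$ on $r$ contributes to $D'$. The bound $-k'(\ell)\ge ak(\ell)/\ell$ therefore gives
$$rD'(r)\ge aH_r(u_r). \tag{13}$$

**Step 2: An upper bound for the deficit.** For $d\ge r$, (3) gives $k(d)-k(d+r)\le C\frac r{d+r}k(d+r)$. Thus $E_0-E_r\le N_r+CH_r$. Also, $H_r(v)\le E_r(v)\le2\langle v,q_rv\rangle$ and $H_r(v)\le2H_r(u_r)+2H_r(v-u_r)$. Inserting these bounds and (11) into $D(r)\le F_0(v)-F_r(u_r)$, we find for every $v$ that
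$$D(r)\le C\Big(H_r(u_r)+N_r(v)+\big\langle v-u_r,(1+q_r)(v-u_r)\big\rangle\Big). \tag{14}$$

**Step 3: Oscillation of $u_r$.** Put
$$h(x):=\sum_z\mu_z\frac r{d(x,z)+r}\,k_r(x,z)\,(u_r(z)-u_r(x))^2,$$
so that $\sum_x\mu_xh(x)=2H_r(u_r)$. Let $\lambda=1+d(x,y)/r$. The mean value theorem, the bound $|k'(\ell)|\le bk(\ell)/\ell$, (3) and (4) give
$$|k_r(y,z)-k_r(x,z)|\le b\lambda^{b+2}\frac r{d(x,z)+r}\,k_r(x,z).$$
By Cauchy–Schwarz, the right side of (10) has absolute value at most $\lambda r+b\lambda^{b+2}\sqrt{q_r(x)h(x)}$. Since $1+q_r(y)\ge\lambda^{-b}(1+q_r(x))$, it follows that
$$(1+q_r(x))\,(u_r(y)-u_r(x))^2\le C\Big(1+\frac{d(x,y)}r\Big)^{4b+4}\big(r^2+h(x)\big). \tag{15}$$

**Step 4: Choice of $v$.** Let $L$ be the Laplacian of the form $N_r$. Run its chain, and kill it at the position-dependent rate $Q:=A\Lambda(r)(1+q_r)$, where $A\ge1$ is a constant. Let $P(x,y)$ be the probability that the chain started at $x$ is killed at $y$. Then $P=(Q+L)^{-1}Q$ is a stochastic matrix, and $\mu_xQ(x)P(x,y)$ is symmetric. For $v:=Pu_r$ we have $(Q+L)v=Qu_r$, and so
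$$N_r(v)+\langle v-u_r,Q(v-u_r)\rangle=\langle Qu_r,u_r-Pu_r\rangle=\frac12\sum_{x,y}\mu_xQ(x)P(x,y)\,(u_r(y)-u_r(x))^2. \tag{16}$$

On $B(x,r)$, the killing rate is at least $2^{-b}A\Lambda(r)q_r(x)$ by (4). By (6), the chain started at $x$ leaves this ball alive with probability at most $\frac14+\exp(-2^{-b}Ac_0)$. Choose $A$ so that this is at most $\frac12$.

All jumps are shorter than $r$. Reaching distance $2jr$ thus requires at least $j$ successive exits from balls of radius $r$, each centred at the previous exit point. By the strong Markov property,
$$\sum_{y:\ d(x,y)\ge2jr}P(x,y)\le2^{-j}\qquad(j\in\mathbb N).$$
Consequently $\sum_yP(x,y)(1+d(x,y)/r)^{4b+4}\le C$. By (15), the quantity (16) is at most $C\Lambda(r)(tr^2+H_r(u_r))$.

**Step 5: Hole filling.** Combining this with (13), (14) and $Q\ge1+q_r$, we obtain a constant $C_*\ge1$ with
$$D(r)\le C_*\Lambda(r)\big(tr^2+rD'(r)\big).$$
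Let $\gamma=1/(3C_*)$ and $\hat I=I/I(1)$. Then $\hat I'/\hat I=3/(r\Lambda)$ and $\hat I(r)\ge r^3$ on $(0,1]$. On this interval,
$$(D\hat I^{-\gamma})'=\hat I^{-\gamma}\Big(D'-\frac D{C_*r\Lambda}\Big)\ge-tr\hat I^{-\gamma}\ge-t.$$
Integrating from $r$ to $1$ and using (12), we conclude that
$$\|u_0-u_r\|^2\le D(r)\le2t\,\hat I(r)^\gamma. \tag{17}$$

**Step 6: From mean square to every node.** Fix $x\in X$ and $\ell\in[r,1]$, and let $r'\in\{0,r\}$. Adjoin a massless point $\star$ to $X$, and define
$$\tilde d(y,z)=d(y,z)+r'\quad(y\ne z\text{ in }X),\qquad\tilde d(\star,z)=d(x,z)+\ell.$$
This is a metric because $r'\le\ell$. With $f(\star):=f(x)$, we have $|f(y)-f(z)|\le\min(1,\tilde d(y,z))$, so $[f]_\omega\le1$ on the enlarged space.

There, the resolvent of $f$ equals $u_{r'}$ on $X$. Its value at $\star$ is
$$\frac{f(x)+\sum_z\mu_zk_\ell(x,z)u_{r'}(z)}{1+q_\ell(x)}.$$
The resolvent is an average of heat operators, so by Theorem 3.1 this value is within $4\omega(\ell)$ of $u_{r'}(x)$. Comparing $r'=0$ with $r'=r$ and using (17), we get
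$$|u_0(x)-u_r(x)|\le8\omega(\ell)+k(\ell)\sum_z\mu_z|u_0(z)-u_r(z)|\le8\omega(\ell)+2\ell^{-b}\hat I(r)^{\gamma/2}.$$
The choice $\ell=\hat I(r)^{\gamma/(4b)}$ lies in $[r,1]$. It proves the lemma with
$$\varepsilon(r)=8\,\omega\big(\hat I(r)^{\gamma/(4b)}\big)+2\hat I(r)^{\gamma/4}.\qquad∎$$

To pass to heat operators, we use a quantitative form of the Trotter–Kato argument (Kato, 1966, Chapter IX).

**Lemma C.2.** *There is a modulus $\chi$, depending only on $k$ and of power type for $k(r)=r^{-s}$ with $s<3$, with the following property. Let $\Delta=\Delta_\mu$ and $\Delta'=\Delta^r_\nu$, for clouds $\mu,\nu$ and $r\in[0,1]$. Suppose that*
$$\|(1+h\Delta)^{-1}f-(1+h\Delta')^{-1}f\|_\infty\le\epsilon\operatorname{Lip}(f)$$
*for all $f$ and all $h\in(0,1]$. Then $\|e^{-t\Delta}f-e^{-t\Delta'}f\|_\infty\le\chi(\epsilon)[f]_\omega$ for all $f$ and all $t\ge0$.*

*Proof.* Fix $h,\ell\in(0,1]$, write $R,R'$ for the two resolvents, and let $[f]_\omega\le1$. Both resolvents are contractions in the supremum norm.

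Since $\omega(d)\le\omega(\ell)+d/\ell$, the $\ell^{-1}$-Lipschitz function $x\mapsto\min_y(f(y)+d(x,y)/\ell)$ is within $\omega(\ell)$ of $f$. Hence
$$\|(R-R')f\|_\infty\le\epsilon':=2\omega(\ell)+\epsilon/\ell.$$
By (5) with radius $h^{1/6}$, both $\|Rf-f\|_\infty$ and $\|R'f-f\|_\infty$ are at most
$$\xi(h):=\omega(h^{1/6})+CI(1)^{1/2}h^{1/4}.$$
Thus $\|R'Rf-f\|_\infty\le2\xi(h)$. Differentiating $e^{-(t-t')\Delta'}R'Re^{-t'\Delta}$ in $t'$ gives
$$R'Re^{-t\Delta}f-e^{-t\Delta'}R'Rf=\frac1h\int_0^te^{-(t-t')\Delta'}(R-R')e^{-t'\Delta}f\,dt'.$$
Theorem 3.1 bounds $[e^{-t'\Delta}f]_\omega$ by $4$. Therefore
$$\|e^{-t\Delta}f-e^{-t\Delta'}f\|_\infty\le10\,\xi(h)+4t\epsilon'/h.$$
We use this for $t\le1/h$. After time $1/h$, each solution stays within its range at that time, which by (9) has length at most $\exp(-2^{-b}/h)$. So we may take
$$\chi(\epsilon)=\inf_{h,\ell\in(0,1]}\Big[10\,\xi(h)+\frac4{h^2}\Big(2\omega(\ell)+\frac\epsilon\ell\Big)+2e^{-2^{-b}/h}\Big].$$
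For small $\epsilon$, the choices $\ell=\epsilon^{1/2}$ and $h=(\epsilon')^{1/3}$ show that $\chi(\epsilon)\to0$, and that $\chi$ is of power type when $\omega$ is. ∎

Theorem 4.1 follows with $\eta=\chi\circ\varepsilon$: apply Lemma C.2 with $\nu=\mu$, and integrate against the measure that defines $g$. ∎

## D Proofs of Theorem 5.1(a) and Corollary 5.2

**Resolvents:** Let $\delta=W_1(\mu,\nu)\in(0,1]$, let $t,r\in(0,1]$, and let $\operatorname{Lip}(f)\le1$. The function $u=(1+t\Delta^r_\mu)^{-1}f$ takes values in the convex hull of the range of $f$, so $\operatorname{osc}(u)\le1$. On $[r,\infty)$ we have $k\le r^{-b}$ and $|k'|\le br^{-b-1}$. Hence (10) gives $\operatorname{Lip}(u)\le Cr^{-b-1}$.

For every $x$, the function $z\mapsto k(d(x,z)+r)(u(x)-u(z))$ is then $Cr^{-2b-1}$-Lipschitz. Its integral against $\mu-\nu$ is $(\Delta^r_\mu-\Delta^r_\nu)u(x)$. By the resolvent identity,
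$$\|(1+t\Delta^r_\nu)^{-1}f-u\|_\infty\le t\,\|(\Delta^r_\mu-\Delta^r_\nu)u\|_\infty\le Cr^{-2b-1}\delta.$$
Choose $r=\delta^{1/(2b+2)}$ and apply Lemma C.1 to both clouds. We obtain
$$\|(1+t\Delta_\mu)^{-1}f-(1+t\Delta_\nu)^{-1}f\|_\infty\le\eta_0(\delta):=2\varepsilon\big(\delta^{1/(2b+2)}\big)+C\delta^{1/(2b+2)}.$$

**Filters:** Put $\eta=\chi\circ\eta_0$, which is of power type for $k(r)=r^{-s}$ with $s<3$. Lemma C.2 with $\Delta'=\Delta_\nu$ gives, for all $g$ and $f$,
$$\|g(\Delta_\mu)f-g(\Delta_\nu)f\|_\infty\le\|g\|\,[f]_\omega\,\eta(\delta). \tag{18}$$

**Networks:** Let $f^n_\mu$ and $f^n_\nu$ be the hidden signals, and let $e_n=\|f^n_\mu-f^n_\nu\|_\infty$. Theorem 3.1 gives $[f^n_\mu]_\omega\le(4B)^n\operatorname{Lip}(f)$. In each channel, split
$$g(\Delta_\mu)f^{n-1}_\mu-g(\Delta_\nu)f^{n-1}_\nu=\big(g(\Delta_\mu)-g(\Delta_\nu)\big)f^{n-1}_\mu+g(\Delta_\nu)\big(f^{n-1}_\mu-f^{n-1}_\nu\big).$$
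By (18),
$$e_n\le B(4B)^{n-1}\operatorname{Lip}(f)\,\eta(\delta)+Be_{n-1}. \tag{19}$$
Since $e_0=0$, we get $e_N\le(4B)^N\operatorname{Lip}(f)\,\eta(\delta)$. ∎

**Proof of Corollary 5.2:** By the Weierstrass theorem, each filter is a uniform limit on $[0,\infty)$ of polynomials in $e^{-z}$. These are Laplace-transform filters. On $\ell^2(\mu)$, the norm of $g(\Delta_\mu)$ is at most $\sup|g|$. Given $\epsilon>0$, induction over the layers therefore yields a network $\Phi'$ with Laplace-transform filters such that $\|\Phi_\mu f-\Phi'_\mu f\|_{\ell^2(\mu)}\le\epsilon$ for all clouds. The choice of $\Phi'$ depends only on $\Phi$, $\epsilon$ and $\|f\|_\infty$.

Let $\delta=\int d\,d\pi$. By Theorems 3.1 and 5.1(a),
$$|\Phi'_\mu f(x)-\Phi'_\nu f(y)|\le(4B')^N\operatorname{Lip}(f)\,\big(\omega(d(x,y))+\eta(\delta)\big),$$
where $B'$ is the constant of $\Phi'$. Markov's inequality gives $\int\omega(d)^2\,d\pi\le\omega(\sqrt\delta)^2+\sqrt\delta$. Letting first $\delta\to0$ and then $\epsilon\to0$ proves the claim. ∎

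## E Proof of Theorem 5.1(b)

Let $\mu=\frac12(\delta_0+\delta_1)$. On its support, $f(x)=x-\frac12$ is an eigenvector of $\Delta_\mu$ with eigenvalue $k(1)=1$. Hence $g(\Delta_\mu)f(1)=\frac14$.

For $0<m\le\frac12$, attach a wire of mass $m$:
$$\nu_{m,n}:=(1-m)\mu+\frac m{n+1}\sum_{i=0}^n\delta_{i/n}.$$
Then $W_1(\mu,\nu_{m,n})\le m$. Every node has mass at least $m/(2n)$, and the two end nodes have mass at least $\frac14$.

Let $u=g(\Delta_{\nu_{m,n}})f$ and $u_i=u(i/n)$. By reflection symmetry, $u_0=-u_n$. The function $u$ minimizes $\|v-f\|^2+E(v)$, where $E(v)=\langle v,\Delta_{\nu_{m,n}}v\rangle$. Comparison with $v=0$ gives $E(u)\le1$.

For $1\le j\le n$, put $\ell_j=j/n$. Let $A_j$ and $A'_j$ be the averages of the first $j$ and of the last $j$ values $u_i$. Then
$$\sum_{i=0}^{n-j}(u_{i+j}-u_i)=j\,(A'_j-A_j).$$
Grouping the edges by length and applying Cauchy–Schwarz, we find
$$1\ge E(u)\ge\frac{m^2}{4n}\sum_{j=1}^n\ell_j^2k(\ell_j)\,(A'_j-A_j)^2.$$
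The edges from node $0$ to the next $j-1$ nodes alone give $1\ge\frac m8\ell_jk(\ell_j)(A_j-u_0)^2$. The same bound holds for $A'_j-u_n$. Thus
$$(u_n-u_0)^2\le3(A'_j-A_j)^2+\frac{48}{m\,\ell_jk(\ell_j)}.$$
Multiply by $\ell_j^2k(\ell_j)/n$ and sum over $j$:
$$(u_n-u_0)^2\cdot\frac1n\sum_{j=1}^n\ell_j^2k(\ell_j)\le\frac{12}{m^2}+\frac{48}m.$$
If $I(1)=\infty$, the Riemann sums on the left tend to infinity by Fatou's lemma. So for fixed $m$, we have $u(1)=\frac12(u_n-u_0)\to0$ as $n\to\infty$. Choosing $m_j\to0$ and then $n_j$ sufficiently large yields the required clouds $\nu_{m_j,n_j}$. ∎

## F Proof of Theorem 5.4

Let $x_1,\dots,x_n$ be the samples, let $r\in(0,1]$, and let $u$ be a deterministic function. Put $\zeta(x,z)=k(d(x,z)+r)(u(x)-u(z))$, so that $|\zeta|\le k(r)\operatorname{osc}(u)$. Then
$$(\Delta^r_{\hat\mu}-\Delta^r_\mu)u(x_1)=\frac1n\sum_{j=1}^n\Big(\zeta(x_1,x_j)-\int\zeta(x_1,\cdot)\,d\mu\Big).$$
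Conditionally on $x_1$, the terms with $j\ge2$ are independent and centred, and the first term is constant. Each has second moment at most $k(r)^2\operatorname{osc}(u)^2$. By exchangeability,
$$\mathbb E\,\|(\Delta^r_{\hat\mu}-\Delta^r_\mu)u\|_{\ell^2(\hat\mu)}\le k(r)\operatorname{osc}(u)\,n^{-1/2}.$$

Duhamel's formula reads
$$e^{-t\Delta^r_{\hat\mu}}f-e^{-t\Delta^r_\mu}f=\int_0^te^{-(t-t')\Delta^r_{\hat\mu}}(\Delta^r_\mu-\Delta^r_{\hat\mu})e^{-t'\Delta^r_\mu}f\,dt'.$$
The first factor in the integrand is a contraction of $\ell^2(\hat\mu)$. By (9), the expected norm of the left side is at most $(2/r)^bn^{-1/2}\operatorname{osc}(f)$, uniformly in $t$.

Take $r=n^{-1/(4b)}$ and apply Theorem 4.1 to both $\mu$ and $\hat\mu$. For deterministic $f$, this gives
$$\mathbb E\,\|g(\Delta_{\hat\mu})f-g(\Delta_\mu)f\|_{\ell^2(\hat\mu)}\le\|g\|\,[f]_\omega\,\Big(2\chi\big(\varepsilon(n^{-1/(4b)})\big)+2^bn^{-1/4}\Big).$$
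Define $\eta(1/n)$ to be the last factor. The hidden signals computed on $\mu$ are deterministic. Hence the recursion (19) holds with $\nu=\hat\mu$ and this modulus, when errors are measured by the largest expected $\ell^2(\hat\mu)$-norm among the channels. The theorem follows. ∎

## G Proof of Theorem 6.1

**Part (a):** Use the coupling of Appendix B, and let $D>0$ be the current distance between the particles. A joint jump to $z$ changes the distance to $0$, and a single jump changes it to $\ell_+$. If $\ell_->0$, the contribution of $z$ to the drift of the distance is $\mu_z$ times
$$-Dk(\ell_+)+(\ell_+-D)\big(k(\ell_-)-k(\ell_+)\big)=(\ell_+-D)k(\ell_-)-\ell_+k(\ell_+)\le\ell_-^{1-s}-\ell_+^{1-s}\le0.$$
Here we used $\ell_+-D\le\ell_-$. If $\ell_-=0$, only the joint jump occurs, and the contribution is again non-positive. Thus $\mathbb E\,d(Y_t,Y'_t)\le d(Y_0,Y'_0)$, which proves (a).

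**Part (b):** It suffices to treat one output channel. Work on the union of the two supports. For $\tau\in(0,1)$, put $\mu^\tau=(1-\tau)\mu+\tau\nu$ and $R=(1+\Delta_{\mu^\tau})^{-1}$. Formula (2) is linear in the measure, so $\partial_\tau R=-R\Delta_{\nu-\mu}R$.

The network is a finite circuit of linear combinations, pointwise non-linearities and resolvent gates $v\mapsto u=Rv$. By the chain rule and the self-adjointness of $R$,
$$\frac d{d\tau}\Psi(\mu^\tau)=\int\Phi_{\mu^\tau}f\,d(\nu-\mu)-\sum_{\text{resolvent gates}}\langle p,\Delta_{\nu-\mu}u\rangle_{\ell^2(\mu^\tau)}. \tag{20}$$
Here $p$ is $R$ applied to the back-propagated gradient at the output of the gate. It arises from the constant function $1$ through linear combinations, applications of $R$, and multiplications by $\rho_n'$ of forward signals. By (a), the output $\Phi_{\mu^\tau}f$ and all the functions $v,u,p$ are bounded and Lipschitz. Their constants depend only on the network, $\|f\|_\infty$ and $\operatorname{Lip}(f)$.

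Using $\Delta_{\mu^\tau}u=v-u$, we may write each gate term as $\int\varphi\,d(\nu-\mu)$, where
$$\varphi(z)=\sum_{x\ne z}\mu^\tau_x\,p(x)\,\frac{u(x)-u(z)}{d(x,z)^s}=\sum_x\mu^\tau_x\,\Gamma_x(z)-p(z)\big(v(z)-u(z)\big)$$
and
$$\Gamma_x(z):=\frac{(p(x)-p(z))(u(x)-u(z))}{d(x,z)^s},\qquad\Gamma_x(x):=0.$$

Let $z\ne z'$ with $\ell=d(x,z)\le\ell'=d(x,z')$. Varying the numerator and the denominator separately gives
$$|\Gamma_x(z')-\Gamma_x(z)|\le\operatorname{Lip}(p)\operatorname{Lip}(u)\,\big(2(\ell')^{1-s}+s\,\ell^{1-s}\big)\,d(z,z')\le3\operatorname{Lip}(p)\operatorname{Lip}(u)\,d(z,z'),$$
where the term $s\,\ell^{1-s}$ is omitted if $\ell=0$.

Every term of (20) is thus the integral of a uniformly Lipschitz function against $\nu-\mu$. Hence $|\frac d{d\tau}\Psi(\mu^\tau)|\le KW_1(\mu,\nu)$. Since $\tau\mapsto\Psi(\mu^\tau)$ is continuous on $[0,1]$, integration completes the proof. ∎
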